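# A Wolfe line search for arbitrary ordering cones, with order-optimal cost in multiobjective optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Lucambio Pérez and Prudente gave a line search for the strong Wolfe conditions in vector optimization. They proved that it terminates when the dual cone is finitely generated and an inner solver terminates. We give a deterministic line search that needs neither hypothesis, and we bound its cost. It applies to continuously differentiable objectives and to any closed convex pointed cone with nonempty interior, provided that linear functions can be maximized over a generator of the dual cone. Without an upper limit on the step, it finds a strong Wolfe step whenever one scalarization is bounded below on the ray. With a finite limit, it finds such a step or stops at the limit.

Consider $p$ objectives whose second derivatives along the ray lie in $[-\mu,L]$, in normalized units, and whose slopes fall through the band between the two Wolfe slopes at most $R$ times in total. For fixed Wolfe parameters, $\mu\le L$, and $L$ above an absolute constant, the search uses
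$$O\big(\log L+p+p\min\{R,\log(1+\mu)\}\big)$$
evaluations of single objectives, without knowing $L$, $\mu$ or $R$. We prove a matching lower bound, valid even for randomized algorithms and the standard Wolfe conditions. In particular, the worst-case cost is $\Theta(p+\log L)$ for convex objectives and $\Theta(p\log L)$ for general smooth ones.

**Keywords:** line search algorithm; Wolfe conditions; vector optimization; evaluation complexity.

**Mathematics Subject Classification:** 90C29, 90C60, 65K05.

## 1 Introduction

Descent methods for vector optimization move along a direction that decreases a vector-valued function in the order induced by a cone [6]. Conjugate gradient and quasi-Newton methods of this kind [8, 10, 15] rely on step sizes satisfying the vector Wolfe conditions of [8]. In multiobjective optimization, these conditions must be checked for every objective. The cost of a line search therefore depends on the number of objectives as well as on the accuracy to which the step must be located.

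Lucambio Pérez and Prudente [9] proposed a line search that repeatedly hands one scalar function to an inner solver, such as that of Moré and Thuente [12]. Their main result [9, Theorem 2] is finite termination under two hypotheses: the dual cone has finitely many generators, and the inner solver always stops. It gives no bound on the work, and the extension to other cones was left open. The existence of Wolfe steps for general cones has since been proved in [5, 16] and [10, Proposition 2.3], but these results do not bound the cost of finding them.

Logarithmic bounds are known for scalar searches; see [3] for the strong Wolfe conditions and [2] for stationary points in one dimension. Testing all $p$ objectives at each trial step multiplies such a bound by $p$. The same product appears in evaluation counts for multiobjective backtracking [1, Remark 5.2]. To our knowledge, it was not known whether this factor can be avoided for the Wolfe conditions.

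In this paper we remove both hypotheses of [9, Theorem 2] and determine when the factor $p$ is necessary. We divide a compact generator of the dual cone into $p$ blocks and count evaluations of single blocks. In multiobjective optimization, a block is one objective. Assume that the step has a finite upper limit or that one scalarization is bounded below on the ray. Theorem 2 shows that our algorithm, with its simplest parameter setting, stops after at most
$$8B+8p\min\{R,M\}+10p \tag{1}$$
evaluations. Here $B$ is the number of bisection levels needed to resolve an increase of a slope, and $M$ is the corresponding number for a decrease. The number $R$ counts downward crossings of the slopes through a fixed band, and it vanishes for convex problems. For the Pareto cone and fixed Wolfe parameters, Theorem 3 shows that (1) has the optimal order on the corresponding classes of smooth problems, even among randomized algorithms.

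Several ingredients have antecedents. The outer structure is classical bracketing [14]. Gao, Guibas, Kirkpatrick, Laaser and Saxe [4] showed that the extremum of $p$ numbers from a universe $U$ can be found with $\Theta(p+\log|U|)$ unary tests. Our inner routine is a variant of their result, proved here without the monotonicity that the Wolfe tests lack. Kong and Lewis [7] bounded the cost of a different, scalar line search by a measure of nonconvexity. Our convex hard instances follow the nested-interval idea of Nemirovsky and Yudin [13], and the product lower bound resembles composition theorems for decision trees [11]. The new elements are the charging of failures of monotonicity to $R$ and $M$, and the matching lower bound for smooth objectives.

Section 2 introduces the cost model and the quantities in (1). Section 3 presents and analyzes the algorithm, and Section 4 proves the lower bound. Section 5 discusses implementation, and Section 6 contains final remarks.

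**Notation.** We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product, $JF$ for the Jacobian of $F$, and $\log$ for the logarithm to base 2. We put $\log^+t:=\log\max\{1,t\}$.

## 2 Preliminaries

Let $K\subset\mathbb R^m$ be a closed convex pointed cone with nonempty interior, and write $u\preceq_K v$ for $v-u\in K$. Fix a compact set $C\subset K^*\setminus\{0\}$ whose convex conic hull is the dual cone $K^*$. Then $y\in K$ if and only if $\langle w,y\rangle\ge0$ for all $w\in C$. For a continuously differentiable $F:\mathbb R^n\to\mathbb R^m$, let
$$f(x,d):=\max_{w\in C}\langle w,JF(x)d\rangle .$$
Throughout, $x$ and $d$ are fixed and $\theta:=-f(x,d)>0$, so that $d$ is a $K$-descent direction.

Let $0<\rho<\sigma<1$, and let $e\in K$ satisfy $0<\langle w,e\rangle\le1$ on $C$. Following [8], a step $\alpha>0$ satisfies the *standard Wolfe conditions* if
$$F(x+\alpha d)\preceq_K F(x)-\rho\theta\alpha\, e,\qquad f(x+\alpha d,d)\ge-\sigma\theta. \tag{2}$$
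The *strong Wolfe conditions* require in addition that $f(x+\alpha d,d)\le\sigma\theta$.

Write $C=C_1\cup\dots\cup C_p$ with nonempty compact *blocks* $C_i$, and define
$$\phi_w(\alpha):=\langle w,F(x+\alpha d)-F(x)\rangle,\qquad \Phi_i(\alpha):=\max_{w\in C_i}\phi_w(\alpha),\qquad D_i(\alpha):=\max_{w\in C_i}\phi_w'(\alpha).$$
The functions $\Phi_i$ and $D_i$ are continuous. An *evaluation* is the computation of the pair $(\Phi_i(\alpha),D_i(\alpha))$ for one index $i$ and one step $\alpha$. The data at $\alpha=0$ are regarded as given. If $C$ is finite and the blocks are singletons, an evaluation is one value and one derivative of a scalar function, as counted in [9]. For an arbitrary cone, one may take $p=1$.

We call $\alpha>0$ *acceptable* if
$$\Phi_i(\alpha)\le-\rho\theta\alpha\quad\text{for all } i,\qquad \Big|\max_i D_i(\alpha)\Big|\le\sigma\theta. \tag{3}$$
Since $\langle w,e\rangle\le1$ on $C$, an acceptable step satisfies the strong Wolfe conditions. For singleton blocks, (3) is the condition sought in [9].

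An index $i$ is said to be

- *steep* at $\alpha$ if $\Phi_i(\alpha)\le-\rho\theta\alpha$ and $D_i(\alpha)<-\sigma\theta$;
- *violated* at $\alpha$ if $\Phi_i(\alpha)>-\rho\theta\alpha$ or $D_i(\alpha)>\sigma\theta$.

A step is *short* if every index is steep there, and *long* if some index is violated there. The step $0$ is short. Every positive step is exactly one of short, long and acceptable, and $p$ evaluations decide which.

The user supplies an upper limit $\alpha_{\max}\in(0,\infty]$ and a first trial step $\alpha_0\in(0,\alpha_{\max})$. We make one assumption.

**(A)** There is an integer $\kappa\ge0$ such that, with $\beta:=2^\kappa\alpha_0$, no step in $[\beta,\alpha_{\max})$ is short.

If $\alpha_{\max}<\infty$, then (A) holds as soon as $\beta\ge\alpha_{\max}$. If some $\phi_w$ is bounded below on $[0,\infty)$, it holds as soon as $\rho\theta\beta>-\inf\phi_w$.

Let $J:=[0,\min\{\beta,\alpha_{\max}\}]$. By uniform continuity, there are $\eta_+,\eta_-\in(0,\infty]$ such that, for all $i$ and all $s<t$ in $J$,
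$$\begin{aligned}
t-s\le\eta_+\ &\Longrightarrow\ D_i(t)-D_i(s)\le(\sigma-\rho)\theta,\\
t-s\le\eta_-\ &\Longrightarrow\ D_i(s)-D_i(t)\le(\sigma-\rho)\theta.
\end{aligned} \tag{4}$$
Define the finite numbers
$$B:=\kappa+\lceil\log^+(\beta/\eta_+)\rceil,\qquad M:=\kappa+\lceil\log^+(\beta/\eta_-)\rceil .$$

Finally, let $R_i$ be the supremum of the integers $r\ge0$ for which there are points $0\le s_1<t_1<\dots<s_r<t_r<\alpha_{\max}$ with
$$D_i(s_j)>-\rho\theta,\qquad D_i(t_j)<-\sigma\theta,\qquad j=1,\dots,r. \tag{5}$$
We call $R:=R_1+\dots+R_p$ the number of *downcrossings*. It may be infinite. The algorithm uses none of $\kappa$, $\eta_\pm$ and $R$.

## 3 The line search algorithm

We first fix a rule for dividing an interval. Let $G_0:=\emptyset$. Obtain $G_{k+1}$ from $G_k$ by adding the point $2^k\alpha_0$ and the midpoint of each bounded component of $(0,\infty)\setminus G_k$. Each component, bounded or not, receives exactly one new point, and $\bigcup_kG_k$ is dense in $(0,\infty)$.

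For $0\le a<b\le\infty$, the *depth* of $(a,b)$ is
$$h(a,b):=\max\{k:(a,b)\cap G_k=\emptyset\}.$$
The interval contains exactly one point of $G_{h(a,b)+1}$, which we denote by $\operatorname{split}(a,b)$. We will use two immediate facts. Passing to a subinterval never decreases the depth. Cutting at $\operatorname{split}(a,b)$ gives two intervals of depth at least $h(a,b)+1$.

A *bracket* is an interval $(a,b)$ with $0\le a<b\le\alpha_{\max}$ such that $a$ is short and $b$ is either long or infinite. Fix an integer $\ell\ge1$; the reader may take $\ell=1$. Algorithm 1 proposes a much deeper subinterval of a bracket, evaluating one index at a time.

---

**Algorithm 1:** Sweep$(a,b)$

**Step 0.** Set $v\leftarrow b$ and $z_i\leftarrow a$ for all $i$. Form the list $\mathcal L=(1,\dots,p)$.

**Step 1.** Perform the following round $(\ell+1)p-1$ times.

- **1.1.** Take the first index $i$ out of $\mathcal L$.
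- **1.2.** While $\mathcal L$ is nonempty, let $j$ be its last index and evaluate $i$ at $z_j$. If $i$ is steep there, set $z_i\leftarrow z_j$ and leave the loop. Otherwise, set $v\leftarrow z_j$ and delete $j$ from $\mathcal L$.
- **1.3.** Repeat $\ell$ times: evaluate $i$ at $t:=\operatorname{split}(z_i,v)$, and set $z_i\leftarrow t$ if $i$ is steep there and $v\leftarrow t$ if it is not.
- **1.4.** Put $i$ at the end of $\mathcal L$.

**Step 2.** Return $(u,v)$, where $u:=z_i$ for the first index $i$ of $\mathcal L$.

---

The marker $z_i$ records a point at which $i$ is steep. The sweep acts as if $i$ were also steep to the left of $z_i$. This is true for convex problems but false in general, so Algorithm 2 verifies the proposal.

The instruction Test$(t)$ evaluates all indices at $t$. If $t$ is acceptable, the whole search stops with $\alpha=t$ and declares **convergence**. Otherwise, it sets $a\leftarrow t$ if $t$ is short and $b\leftarrow t$ if $t$ is long.

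---

**Algorithm 2:** The line search

**Step 0.** *Initialization.* Set $a\leftarrow0$ and $b\leftarrow\infty$, and run Test$(\alpha_0)$. If $b=\infty$ and $\alpha_{\max}<\infty$, run Test$(\alpha_{\max})$; if $\alpha_{\max}$ is short, stop with $\alpha=\alpha_{\max}$ and a **warning**.

**Step 1.** *Safeguard.* Run Test$(\operatorname{split}(a,b))$.

**Step 2.** *Proposal.* Set $(u,v)\leftarrow$ Sweep$(a,b)$.

**Step 3.** *Left endpoint.* If $u>a$, run Test$(u)$. If $u$ is long, call the iteration *unsuccessful* and go to Step 1.

**Step 4.** *Right endpoint.* If $v<b$, run Test$(v)$. Call the iteration *successful* and go to Step 1.

---

The condition for a warning is the one used in [9]. Our first lemma locates a large slope before any violation.

**Lemma 1.** *If $i$ is steep at $s\ge0$ and violated at $t>s$, then $D_i(\tau)>-\rho\theta$ for some $\tau\in(s,t]$.*

*Proof.* If $D_i(t)>\sigma\theta$, take $\tau=t$. Otherwise, some $w\in C_i$ has $\phi_w(t)>-\rho\theta t$, whereas $\phi_w(s)\le-\rho\theta s$. The mean value theorem gives $\tau\in(s,t)$ with $D_i(\tau)\ge\phi_w'(\tau)>-\rho\theta$. $\square$

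It follows that brackets cannot be too deep, and that sufficiently deep brackets cannot mislead the sweep.

**Lemma 2.** *Assume (A). Every bracket $(a,b)$ satisfies $h(a,b)\le B$. If, in addition, some index is violated at $u$ and steep at $u'$, where $a<u<u'<b$, then $h(a,b)\le M$.*

*Proof.* Write $h=h(a,b)$. There is nothing to prove if $h\le\kappa$, so let $h\ge\kappa+1$. Since $a$ is short and $a<\alpha_{\max}$, we have $a<\beta$. Since $\beta\in G_{\kappa+1}\subset G_h$, it follows that $b\le\beta$. Hence $b$ is long and $[a,b]\subset J$. The components of $(0,\beta)\setminus G_{\kappa+1}$ have length at most $\beta$ and are halved at each later level. Therefore
$$b-a\le2^{\kappa+1-h}\beta. \tag{6}$$

Let $i$ be violated at $b$. Lemma 1 gives $\tau\in(a,b]$ with $D_i(\tau)-D_i(a)>(\sigma-\rho)\theta$. By (4), $b-a>\eta_+$. Thus (6) gives $h-\kappa-1<\log(\beta/\eta_+)$, and $h\le B$ because $h$ is an integer.

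Now let $i$ be violated at $u$ and steep at $u'$. Lemma 1 gives $\tau\in(a,u]$ with $D_i(\tau)-D_i(u')>(\sigma-\rho)\theta$. Hence $b-a>\eta_-$, and $h\le M$ follows in the same way. $\square$

The next lemma describes the sweep. It requires no convexity.

**Lemma 3.** *Applied to a bracket $(a,b)$, Algorithm 1 is well defined and uses at most $((\ell+1)^2+1)p$ evaluations. Its output satisfies $a\le u<v\le b$ and:*

1. *every index is steep at some point of $[u,b)$;*
2. *either $v=b$, or $v$ is not short;*
3. *$h(u,v)\ge h(a,b)+\ell^2p$.*

*Proof.* A marker $z_i$ is only ever assigned a point at which $i$ is steep. The variable $v$ is only ever reassigned a point at which some index is not steep, which gives item 2.

We claim that after $r$ rounds, with $\mathcal L=(i_1,\dots,i_s)$, all markers lie in $[a,b)$ and
$$z_{i_1}\le\dots\le z_{i_s}<v\le b,\qquad z_j\ge v\ \text{ for every deleted } j, \tag{7}$$
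$$h(z_{i_k},v)\ge h(a,b)+\ell(r-p+k),\qquad k=1,\dots,s. \tag{8}$$
This is clear for $r=0$. Assume it after $r$ rounds, and consider the next round, in which $i=i_1$.

Step 1.2 deletes $i_{s'+1},\dots,i_s$ for some $1\le s'\le s$. The markers are ordered, so $v$ does not increase, and every deleted marker is at least $v$. At the end of this step, $z_i$ equals the old marker of $i_{s'}$; this is also true when $s'=1$. In particular, $z_i\le v$. The inequality is strict by (7) if nothing was deleted. It is also strict otherwise, since $i$ is then steep at $z_i$ and not steep at $v$.

Step 1.3 is therefore well defined. It keeps $z_i<v$, does not decrease $z_i$, and does not increase $v$. Hence (7) holds for the new list $(i_2,\dots,i_{s'},i_1)$.

Each of $i_2,\dots,i_{s'}$ moves forward by one position while $r$ grows by one. Its interval can only shrink, so (8) is preserved for these indices. Before Step 1.3, the interval $(z_i,v)$ has depth at least $h(a,b)+\ell(r-p+s')$, and that step adds at least $\ell$. This is (8) for position $s'$ after $r+1$ rounds, and the claim is proved.

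At termination, (7) shows that every marker lies in $[u,b)$, which gives item 1. Item 3 is (8) with $k=1$ and $r=(\ell+1)p-1$. At most $p-1$ evaluations cause a deletion, and each round makes at most $\ell+1$ other evaluations. This gives the stated count. $\square$

**Theorem 1.** *Algorithm 2 is well defined. If it does not stop at Step 0, it generates nested brackets. Each completed iteration increases the depth by at least $1$, and each successful iteration increases it by at least $\ell^2p$.*

*Proof.* If Step 0 does not stop, it produces one of the brackets $(0,\alpha_0)$, $(\alpha_0,\alpha_{\max})$. A test at an interior point of a bracket either stops the search or produces a smaller bracket. All later tests are at interior points, by Lemma 3.

Step 1 increases the depth by at least one. If Step 4 is reached, then $a=u$. By item 2 of Lemma 3, that step either stops the search or ends with $b=v$. Item 3 completes the proof. $\square$

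We can now state the main result.

**Theorem 2.** *Let $K$ be any closed convex pointed cone with nonempty interior, let $F$ be continuously differentiable, and let $d$ be a $K$-descent direction at $x$. Assume (A), and put $\gamma:=(\ell+1)^2+4$. Then Algorithm 2 stops after at most $B+1$ iterations, in one of the following ways:*

1. *it returns an acceptable step, which satisfies the strong Wolfe conditions;*
2. *$\alpha_{\max}$ is finite and short, and the algorithm returns $\alpha_{\max}$.*

*The total number of evaluations is at most*
$$\Big(1+\frac2\ell+\frac5{\ell^2}\Big)B+\gamma p\min\{R,M\}+(\gamma+2)p. \tag{9}$$
*For $\ell=1$, this is the bound (1).*

*Proof.* By Theorem 1 and Lemma 2, at most $B$ iterations are completed, and at most $B/(\ell^2p)$ of them are successful. Hence the algorithm stops, and the two alternatives are its only stopping rules. It remains to count the unsuccessful iterations.

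Suppose that iteration $k\ge1$ is unsuccessful, and let $(a,b)$ be the bracket passed to the sweep. Some index $i$ is violated at $u>a$. By item 1 of Lemma 3, the same index is steep at some $u'\in[u,b)$. An index cannot be both steep and violated at one point, so $u'>u$. Lemma 2 now gives $h(a,b)\le M$. Step 1 has been executed $k$ times, so $k\le h(a,b)$. Thus there are at most $M$ unsuccessful iterations.

Next, charge each unsuccessful iteration to one such index $i$. The iteration ends by setting $b\leftarrow u$, so all later pairs $(u,u')$ lie strictly to the left of $u$. If $r$ iterations are charged to $i$, their pairs can therefore be listed, in reverse order of time, as
$$0=:u_0'<u_1<u_1'<u_2<u_2'<\dots<u_r<u_r'<\alpha_{\max}.$$
The index $i$ is steep at $u_{j-1}'$ and violated at $u_j$. Lemma 1 gives $s_j\in(u_{j-1}',u_j]$ with $D_i(s_j)>-\rho\theta$. Together with $t_j:=u_j'$, these points satisfy (5), so $r\le R_i$. Summing over $i$ shows that there are at most $R$ unsuccessful iterations.

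Including the final, incomplete iteration, the number of iterations is at most
$$1+\min\{R,M\}+\frac{B}{\ell^2p}.$$
Each iteration contains one sweep and at most three tests, and so costs at most $\gamma p$ evaluations. Step 0 costs at most $2p$. Adding these contributions gives (9). $\square$

The coefficient of $B$ in (9) does not depend on $p$, and it tends to one as $\ell$ grows. The following consequences use more familiar hypotheses.

**Corollary 1.** *Assume (A), and let $\ell=1$.*

1. *If every $\phi_w$ is convex, in particular if $F$ is $K$-convex, then at most $8B+10p$ evaluations are used.*
2. *Suppose that $L>0$, $\mu\ge0$ and*
$$-\mu(t-s)\le\phi_w'(t)-\phi_w'(s)\le L(t-s)$$
*for all $w\in C$ and $s<t$ in $J$. Then (1) holds with*
$$B=\kappa+\Big\lceil\log^+\frac{L\beta}{(\sigma-\rho)\theta}\Big\rceil,\qquad M=\kappa+\Big\lceil\log^+\frac{\mu\beta}{(\sigma-\rho)\theta}\Big\rceil .$$

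*Proof.* In the first case, each $D_i$ is nondecreasing, so $R=0$. In the second, both inequalities pass to the maximum over $C_i$. Thus (4) holds with $\eta_+=(\sigma-\rho)\theta/L$ and $\eta_-=(\sigma-\rho)\theta/\mu$, where $\eta_-=\infty$ if $\mu=0$. $\square$

No logarithmic bound follows from the hypotheses of [9, Theorem 2], even for two objectives, as the next example shows.

**Example 1.** The algorithm of [9] has auxiliary parameters $\rho<\bar\rho<\bar\sigma<\sigma$. At a long step, it selects a violated index $i$. It then accepts from the inner solver any smaller positive step $t$ with $\phi_i(t)\le-\bar\rho\theta t$ and $|\phi_i'(t)|\le\bar\sigma\theta$.

Take $K=\mathbb R^2_+$, $\alpha_{\max}=2$, a large $\omega\ge12/(1-\bar\rho)$, and
$$\phi_1(t)=-t+\frac{3(1-\cos\omega t)}{\omega},\qquad \phi_2(t)=-t-\frac{3\sin\omega t}{\omega}.$$
Then $\theta=1$, and $\phi_i(t)\le-\bar\rho t$ for $t\ge1/2$. Put $\tau=\arcsin(1/3)$. Where $\omega t\equiv\pi-\tau\pmod{2\pi}$, the two slopes are $(0,\,2\sqrt2-1)$. Where $\omega t\equiv\pi/2+\tau$, they are $(2\sqrt2-1,\,0)$.

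These points alternate, and all are long. Within $[1/2,1]$, each is an admissible answer of the inner solver when called at the next larger one. Starting at the largest of them in this interval, the algorithm of [9] thus has an admissible run of at least $\omega/(2\pi)-2$ outer iterations. For fixed $\rho$ and $\sigma$, Algorithm 2 with $\ell=1$ uses $O(\log\omega)$ evaluations. The example concerns the freedom allowed by [9, Theorem 2], and makes no claim about the particular solver of [12].

## 4 Lower bounds

In this section, $K=\mathbb R^p_+$, the blocks are the canonical basis vectors, and $e=(1,\dots,1)$. We take $n=1$, $x=0$, $d=1$ and $\alpha_{\max}=\infty$.

For $0\le\mu\le L$ and $\bar R\in\{0,1,\dots,\infty\}$, let $\mathcal F(p,L,\mu,\bar R)$ be the class of $C^\infty$ maps $F=(\phi_1,\dots,\phi_p)$ on $\mathbb R$ such that:

- $\phi_i(0)=0$, $\phi_i'(0)=-1$ and $-\mu\le\phi_i''\le L$ for all $i$;
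- no step $t\ge1$ is short;
- $R\le\bar R$.

These are the normalized units $\theta=\beta=1$ of the abstract.

We allow an oracle stronger than the one used by Algorithm 2. A *query* $(i,t)$ returns the germ of $\phi_i$ at $t$, and hence all its derivatives there. An algorithm may know the class, use randomness, and return a point that it has not queried.

**Theorem 3.** *There are absolute constants $c>0$ and $L_0>1$ with the following property. Let $0<\rho<\sigma<1$, $p\ge1$, $L\ge L_0$, $0\le\mu\le L$ and $\bar R\in\{0,1,\dots,\infty\}$. Suppose that an algorithm makes at most $Q$ queries and, for every $F\in\mathcal F(p,L,\mu,\bar R)$, returns a step satisfying (2) with probability at least $2/3$. Then*
$$Q\ge c\big(\log L+p+p\min\{\bar R,\log(1+\mu)\}\big).$$

The proof hides the Wolfe steps at the end of a random chain of intervals. Let $N\ge1$ and $1\le q\le p$. Choose bits $s_1,\dots,s_N$ and indices $i_1,\dots,i_N\in\{1,\dots,q\}$, independently and uniformly. Write $\xi_j:=(s_1,i_1,\dots,s_j,i_j)$. Put $\lambda_j:=5^{-j}$ and $y_0:=0$, and define
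$$y_j:=y_{j-1}+(1+2s_j)\lambda_j,\qquad I_j:=[y_j,\,y_j+\lambda_j],$$
$$r_j:=y_j+0.8\lambda_j,\qquad r_j^+:=y_j+0.9\lambda_j.$$
For $j\ge1$, we have
$$I_j\subset[y_{j-1}+0.2\lambda_{j-1},\ r_{j-1}]. \tag{10}$$
The $2^j$ possible intervals $I_j$ are pairwise disjoint.

**Lemma 4.** *Let $F^0,\dots,F^N$ be smooth maps, with $F^j$ determined by $\xi_j$. Assume that:*

1. *for $1\le j\le N$, the difference $F^j_i-F^{j-1}_i$ is zero if $i\ne i_j$, and vanishes outside $I_{j-1}$ if $i=i_j$;*
2. *every step satisfying (2) for $F^N$ lies in $I_N$.*

*If an algorithm makes at most $Q$ queries and finds such a step with probability at least $2/3$ on every realization of $F^N$, then $Q\ge qN/48$.*

*Proof.* By averaging over its random choices, we may assume that the algorithm is deterministic and succeeds with probability at least $2/3$ over $\xi_N$. We may also assume that it makes exactly $Q$ queries and is defined, arbitrarily if necessary, on every sequence of answers.

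Say that $(i,t)$ *hits level* $j$ if $i=i_j$ and $t\in I_{j-1}$. A query that hits no level above $j$ has the same answer for $F^N$ and $F^j$.

In the run on $F^N$, record the times $k_1<\dots<k_T$ at which the highest level hit so far increases, together with its new values $j_1<\dots<j_T$. Put $j_0:=0$. There are at most $\binom QT\binom NT$ patterns with $T$ records. Fix one of them.

For $1\le\nu\le T$, let $E_\nu$ be the event that query number $k_\nu$ of the run on $F^{j_{\nu-1}}$ hits level $j_\nu$. Let $E$ be the event that the output on $F^{j_T}$ lies in $I_N$.

If the fixed pattern occurs, the runs on $F^N$ and $F^{j_{\nu-1}}$ receive the same first $k_\nu-1$ answers, so $E_\nu$ holds. The runs on $F^N$ and $F^{j_T}$ also coincide. Success with this pattern therefore implies $E_1\cap\dots\cap E_T\cap E$.

The query in $E_\nu$ is determined by $\xi_{j_{\nu-1}}$, and the event $E_\nu$ is determined by $\xi_{j_\nu}$. Independence and the disjointness of the possible intervals give
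$$\Pr(E_\nu\mid\xi_{j_{\nu-1}})\le q^{-1}2^{-(j_\nu-1-j_{\nu-1})},\qquad \Pr(E\mid\xi_{j_T})\le2^{-(N-j_T)}.$$
The product of these bounds is $2^{-N}(2/q)^T$. Summing over all patterns, we obtain
$$\frac23\le2^{-N}\sum_{T\ge0}\binom QT\binom NT\Big(\frac2q\Big)^T. \tag{11}$$

For $N=1$, the right side is $1/2+Q/q$, so $Q\ge q/6$. For $N\ge2$, use $\binom QT\le Q^T/T!$ and $\binom NT\le2^T(3/2)^N$. The right side of (11) is then at most $(3/4)^N\exp(4Q/q)$. Hence
$$\frac{4Q}{q}\ge N\ln\frac43-\ln\frac32\ge N\Big(\ln\frac43-\frac12\ln\frac32\Big)>\frac N{12}.\qquad\square$$

We apply Lemma 4 to two families. Below, $A\ge1$ is an absolute constant large enough for both constructions.

**Lemma 5.** *If $q=1$ or $N=1$, there are maps satisfying the hypotheses of Lemma 4 with $F^N\in\mathcal F(p,A\cdot225^N,0,0)$.*

*Proof.* Put $a_j:=10\cdot5^N9^{N-j}$ and
$$g_j(t):=\max\Big\{0,\ \max_{0\le k\le j}a_k(t-r_k)\Big\}.$$
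For $j\ge1$, the difference $g_j-g_{j-1}$ vanishes outside $[r_j,r_{j-1}^+]$. Indeed, the new affine function is nonpositive for $t\le r_j$. For $t\ge r_{j-1}^+$, we have
$$t-r_j\le(t-r_{j-1})+0.8\lambda_{j-1}\le9(t-r_{j-1}),$$
so the new affine function is dominated by the preceding one.

Fix an even $C^\infty$ probability density $\zeta$ supported in $[-1,1]$. Let $\varepsilon:=\lambda_N/20$ and $\zeta_\varepsilon(t):=\varepsilon^{-1}\zeta(t/\varepsilon)$, and define
$$\psi_j(t):=-t+(g_j*\zeta_\varepsilon)(t).$$
The difference $\psi_j-\psi_{j-1}$ vanishes outside $[r_j-\varepsilon,\,r_{j-1}^++\varepsilon]\subset I_{j-1}$. The distributional second derivative of $g_j$ is a positive measure of mass $a_0$. Hence
$$0\le\psi_j''\le a_0\varepsilon^{-1}\max\zeta\le A\cdot225^N .$$

Let every component of $F^0$ be $\psi_0$. For $j\ge1$, let component $i_1$ of $F^j$ be $\psi_j$, and let the others be $\psi_0$. Since $q=1$ or $N=1$, hypothesis 1 holds.

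For $t\le y_N$, every component of $F^N$ equals $-t$ near $t$, so the second condition in (2) fails. For $t\ge r_N^+$, Jensen's inequality and $a_N(r_N^+-r_N)=1$ give
$$\psi_N(t)\ge-t+a_N(t-r_N)=(1-r_N^+)+(a_N-1)(t-r_N^+)>0,$$
so the first condition fails. This proves hypothesis 2 and shows that no $t\ge1$ is short. Convexity gives $R=0$. $\square$

In the second family, every level is assigned to an independently chosen objective.

**Lemma 6.** *For $q=p$ and every $N\ge1$, there are maps satisfying the hypotheses of Lemma 4 with $F^N\in\mathcal F(p,A\cdot225^N,A\cdot225^N,2N)$.*

*Proof.* Fix a nondecreasing $C^\infty$ function $S$ that equals $0$ on $(-\infty,0]$, is convex on $[0,1/2]$, and satisfies $S(1-t)=1-S(t)$. Let $P(t):=\int_0^tS$ and
$$g(t):=-t+2P(10t-8).$$
Then $g$ is convex and $g(t)\ge-t$. Moreover, $g(t)=-t$ for $t\le0.8$, and $g(t)=19t-17>0$ for $t\ge0.9$.

For $1\le j\le N$, define
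$$\chi_j(t):=S\Big(\frac{10(t-r_j)}{\lambda_j}\Big)-S\Big(\frac{10(t-r_{j-1}^+)}{\lambda_{j-1}}\Big).$$
This function rises from $0$ to $1$ on $[r_j,r_j^+]$ and equals $1$ on $[r_j^+,r_{j-1}^+]$. It falls back to $0$ on $[r_{j-1}^+,\,y_{j-1}+\lambda_{j-1}]$. In particular, it is nonnegative and supported in $I_{j-1}$. Thus
$$F_i^j:=g+\sum_{k\le j:\ i_k=i}\chi_k$$
satisfies hypothesis 1. Write $\phi_i=F_i^N$.

For $t\le r_N$, all $\phi_i(t)=-t$ and $\phi_i'(t)=-1$, so the second condition in (2) fails. If $r_N^+\le t\le r_0^+=0.9$, then $\chi_j(t)=1$ for some $j$, and $\phi_{i_j}(t)\ge1-t>0$. For $t\ge0.9$, all components are positive. The first condition in (2) therefore fails for every $t\ge r_N^+$. This proves hypothesis 2 and shows that no $t\ge1$ is short.

By (10), the rising intervals, the falling intervals, and the interval $[0.8,0.9]$ supporting $g''$ have pairwise disjoint interiors. At any point, at most one summand thus has a nonzero second derivative. Hence $|\phi_i''|\le A\cdot225^N$.

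Each $\chi_j$ contributes two intervals on which $\phi_{i_j}$ is concave: the second half of its rise and the first half of its fall. Outside the intervals contributed to it, $\phi_i''$ is nonnegative. For points as in (5), each interval $(s_k,t_k)$ contains a point where $\phi_i''<0$, and each $(t_k,s_{k+1})$ contains a point where $\phi_i''>0$. Different downcrossings of $\phi_i$ therefore meet different intervals of concavity. It follows that $R\le2N$. $\square$

*Proof of Theorem 3.* Let $L_0:=225A$, and set
$$N_1:=\lfloor\log_{225}(L/A)\rfloor\ge1,\qquad N_2:=\min\big\{\lfloor\bar R/2\rfloor,\ \lfloor\log_{225}\max\{1,\mu/A\}\rfloor\big\}.$$
We apply Lemma 4 three times.

- Lemma 5 with $(q,N)=(1,N_1)$ gives $Q\ge N_1/48$.
- Lemma 5 with $(q,N)=(p,1)$ gives $Q\ge p/48$.
- Lemma 6 with $N=N_2$ gives $Q\ge pN_2/48$. This inequality is trivial if $N_2=0$.

In each case, the instances belong to $\mathcal F(p,L,\mu,\bar R)$. Consequently,
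$$Q\ge\frac{N_1+p+pN_2}{144}.$$
Finally, $\log L=O(N_1)$ and $\min\{\bar R,\log(1+\mu)\}=O(1+N_2)$, with absolute constants. $\square$

**Corollary 2.** *Fix $0<\rho<\sigma<1$, and let $L\ge L_0$ and $0\le\mu\le L$. On $\mathcal F(p,L,\mu,\bar R)$, the worst-case number of evaluations needed to find a Wolfe step is*
$$\Theta\big(\log L+p+p\min\{\bar R,\log(1+\mu)\}\big),$$
*with constants depending only on $\rho$ and $\sigma$. This holds for the standard and the strong conditions, and for deterministic algorithms as well as randomized algorithms with success probability $2/3$.*

*Proof.* Theorem 3 gives the lower bound. For the upper bound, apply item 2 of Corollary 1 with $\alpha_0=1$ and $\kappa=0$. $\square$

Taking $\mu=0$ gives $\Theta(p+\log L)$. Taking $\mu=L$ and $\bar R=\infty$ gives $\Theta(p\log L)$. When $\mu=L$, the latter cost is already forced by about $\log L$ downcrossings in total, however large $p$ is.

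## 5 Implementation details

### 5.1 Computing the trial steps

The grids need not be stored. To compute $\operatorname{split}(a,b)$, start from $(y,z)=(0,\infty)$. Put $t=\max\{\alpha_0,2y\}$ if $z=\infty$, and $t=(y+z)/2$ otherwise. Return $t$ if $a<t<b$. If not, replace $y$ by $t$ when $t\le a$, or $z$ by $t$ when $t\ge b$, and repeat. This uses no evaluations.

The analysis allows the bracket to shrink in other ways. For instance, each iteration may begin with one additional test at an interior point chosen by interpolation. Theorem 2 remains valid with one further $p$ evaluations per iteration.

### 5.2 Non-polyhedral cones

For the positive semidefinite cone, take $C=\{zz^{\mathsf T}:\|z\|=1\}$. Then $\Phi_1(\alpha)$ and $D_1(\alpha)$ are the largest eigenvalues of $F(x+\alpha d)-F(x)$ and $JF(x+\alpha d)d$, respectively.

For the Lorentz cone, take $C=\{(1,z):\|z\|=1\}$. The maximum of $\langle w,(y_0,\bar y)\rangle$ over $C$ is $y_0+\|\bar y\|$.

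With a single block, Algorithm 2 is essentially a bisection method. For a product of $p$ cones, one block per factor gives the bound (9), and each evaluation involves only the corresponding part of $F$.

## 6 Final remarks

Theorem 2 extends finite termination to arbitrary ordering cones, dispenses with the inner solver, and bounds the number of evaluations. For the Pareto cone and fixed Wolfe parameters, Corollary 2 shows that the joint dependence on the number of objectives, the curvature bounds and the downcrossings is optimal up to constant factors.

The results assume exact evaluations and concern worst-case cost; we report no numerical comparison with the code of [9]. We do not claim optimal dependence on $\sigma-\rho$ or on a poor initial step. It also remains open whether, for every non-polyhedral cone in $\mathbb R^m$, a $K$-convex problem can be solved with $O(m+B)$ evaluations of individual scalarizations $\phi_w$.
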